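# The best linear combination of asymmetric kernel density estimators: an exact boundary barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

For several asymmetric kernel density estimators (KDEs), Richardson-type bias corrections stop improving the mean integrated squared error (MISE) at a rate such as $n^{-6/7}$. We ask whether other weights can do better. We allow any number of smoothing parameters in $[n^{-A},n^{-1/A}]$ and any nonrandom weights with absolute sum at most $n^A$, where $A$ is a sufficiently large constant. The weights may depend on the true density $f$, but not on the point of estimation. The kernel is assumed to have complete moment and Edgeworth expansions, and $f$ to be smooth, with a regular tail and a power expansion at the boundary (half-integer powers excluded). If the first boundary layer in the bias has finite order $q$, we prove that the smallest MISE is asymptotic to $C_fn^{-(4q+2)/(4q+3)}$. The constant $C_f>0$ is given explicitly by Szegő's extremal formula on a strip. In particular, no such combination of modified gamma or modified beta KDEs beats $n^{-6/7}$ when $f'(0)\ne0$.

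Keywords: asymmetric kernel; boundary layer; generalized jackknife; oracle risk; Mellin transform
MSC: 62G07; 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathcal S=[0,\infty)$ or $[0,1]$. Since Chen (1999, 2000), many estimators of the form

$$\widehat f_\beta(x)=\frac1n\sum_{l=1}^nK(X_l;x,\beta),\quad x\in\mathcal S,\tag{1}$$

have been proposed, where $K(\cdot;x,\beta)$ is a density on $\mathcal S$ that collapses to $x$ as $\beta\to0$. Their MISE is typically of order $n^{-4/5}$. Bertin and Klutchnikoff (2011) and Ouimet (2026) proved, for the beta and gamma kernels respectively, that no choice of $\beta$ gives the minimax rate beyond smoothness two.

The usual remedy, due to Schucany and Sommers (1977), is to combine several smoothing parameters. Igarashi and Kakizawa (2019) studied $\sum_{k=1}^pc_k\widehat f_{\beta/a_k}$ with fixed $p$, fixed ratios $a_k$, and the Richardson weights, which cancel the terms $\beta,\dots,\beta^{p-1}$ of the bias. They obtained the rate $n^{-4p/(4p+1)}$ for the gamma and beta kernels, among others. For other kernels they found that the rate stalls at $n^{-(4p^*+2)/(4p^*+3)}$, where $p^*$ is the order of the first moment that is not a polynomial in $x$. The case $n^{-6/7}$ had appeared for two-regime kernels in Igarashi and Kakizawa (2015, 2018).

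These calculations concern one family of weights, chosen without regard to the term that causes the trouble. That term is a boundary layer $\beta^qL(x/\beta)$ of known shape. One might hope to cancel it, at least approximately, with a growing number of smoothing parameters of different orders of magnitude and with large weights. For symmetric kernels such freedom is useful: see Ascoli (2018) for extrapolation of growing order, and Mynbaev et al. (2014) for kernels with an arbitrarily small leading bias constant and bounded variance. Is the barrier then a defect of the Richardson weights, or of the kernel?

We show that it is a defect of the kernel. We determine the rate and the constant of the smallest MISE over a polynomially bounded class of linear combinations with weights independent of $x$. This is an oracle risk of the kind used in linear aggregation (Rigollet and Tsybakov (2007)). The result holds for each individual density satisfying our assumptions. To our knowledge, no lower bound of this kind was known for weights other than the Richardson weights.

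The proof attaches to a combination the entire function $M(z)=\sum_kc_k\beta_k^z$. To leading order, the variance is a weighted norm of $M$ on the line $\operatorname{Re}z=-1/4$, and the boundary bias is a weighted norm on $\operatorname{Re}z=q+1/2$. Consistency requires $M(0)\to1$, so, as in Hadamard's three-lines theorem, the two norms cannot both be small. The main work is to show that large weights cannot make the higher-order terms compete with the leading ones. The tools from complex analysis are classical. Geenens (2021) used the Mellin transform for a different purpose, to construct KDEs on the half-line.

Section 2 gives the assumptions and a two-scale expansion of the bias. Section 3 states the main results, Section 4 applies them to particular kernels, and Section 5 discusses their scope. All theorems are proved in the Appendix.

**Notation** We write $T_\beta h(x)=\int_{\mathcal S}K(s;x,\beta)h(s)ds$. We put $\psi(x)=x$ if $\mathcal S=[0,\infty)$ and $\psi(x)=x(1-x)$ if $\mathcal S=[0,1]$. The $L^2$ norm is $\|\cdot\|$, the $N(0,v)$ density is $\phi_v$, and $\chi$ is an indicator. The symbol $\sim$ before a series denotes a complete asymptotic expansion. The Mellin transform $\widetilde h(w)=\int_0^\infty h(x)x^{w-1}dx$ satisfies

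$$\|h\|^2=\frac1{2\pi}\int_{-\infty}^\infty|\widetilde h(1/2+i\tau)|^2d\tau.\tag{2}$$

To treat both supports together, we identify $h\in L^2[0,1]$ with $(h(x),h(1-x))\chi_{\{x<1/2\}}$, an element of $L^2((0,\infty);\mathbb R^2)$ with the same norm.

## 2. Preliminaries

A *combination* is a finite list $\xi=\{(c_k,\beta_k)\}_{k=1}^p$ with $c_k\in\mathbb R$ and $\beta_k>0$. Put

$$\widehat f_\xi=\sum_{k=1}^pc_k\widehat f_{\beta_k},\qquad M_\xi(z)=\sum_{k=1}^pc_k\beta_k^z.$$

For $A\ge1$, let $\Xi_{n,A}$ be the set of combinations, with $p$ arbitrary, such that

$$n^{-A}\le\beta_k\le n^{-1/A}\ \text{ for all }k,\qquad\sum_{k=1}^p|c_k|\le n^A.$$

### 2.1. Assumptions

**A1.** $\sup_sK(s;x,\beta)\le C[\beta\{\beta+\psi(x)\}]^{-1/2}$ for $x\in\mathcal S$ and $\beta\le1/4$.

**A2.** There is $\zeta>0$ with the following property. For each interior point $x$, there are polynomials $P_0=1,P_1,\dots$, depending on $x$, such that for every $N$

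$$\Big\|\beta^{1/2}K(x+\beta^{1/2}\,\cdot\,;x,\beta)-\sum_{r<N}\beta^{r/2}P_r\phi_{\zeta\psi(x)}\Big\|=O(\beta^{N/2})\quad\text{as }\beta\to0.$$

No uniformity in $x$ is required.

**A3.** (i) If $\mathcal S=[0,\infty)$, then $K(s;x,\beta)=\beta^{-1}K_*(s/\beta;x/\beta)$. For each integer $r\ge0$, the moment $\mu_r(t)=\int(u-t)^rK_*(u;t)du$ is locally bounded on $[0,\infty)$, and

$$\mu_r(t)\sim\sum_{j\ge\lceil r/2\rceil}\zeta_{r,j}t^{r-j}\quad\text{as }t\to\infty.$$

(ii) If $\mathcal S=[0,1]$, then $K(\cdot;x,\beta)$ is the beta density with parameters $\rho(x/\beta,\beta)$ and $\rho((1-x)/\beta,\beta)$. Here $\rho(t,\beta)=t+c$ for $t\ge2$, with a constant $c\ge0$. On $[0,2)\times[0,1/4]$, we have $\rho\ge1$, and $\rho$ and each of its derivatives in $\beta$ are bounded.

**A4.** (i) If $\mathcal S=[0,\infty)$, then $f\in C^\infty(0,\infty)$, and $f^{(r)}(x)=O(x^{-1-r})$ as $x\to\infty$ for every $r\ge0$. Moreover,

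$$f(x)\sim\sum_{a\in\mathcal E}f_ax^a\quad\text{as }x\to0,$$

and this expansion can be differentiated termwise any number of times. The set $\mathcal E\subset[0,\infty)$ is locally finite and disjoint from $1/2+\mathbb Z$.

(ii) If $\mathcal S=[0,1]$, then $f\in C^\infty[0,1]$, and we put $\mathcal E=\{1,2,\dots\}$.

### 2.2. Two-scale expansion of the bias

**Theorem 1** *Under Assumptions A3 and A4, there are square integrable functions $G_0=f,G_1,\dots$ and $L_a$, $a\in\mathcal E$, such that for every $N\ge1$*

$$\Big\|T_\beta f-\sum_{j<N}\beta^jG_j-\sum_{a<N-1/2}\beta^aL_a(\cdot/\beta)\Big\|=O(\beta^N).\tag{3}$$

*They satisfy, for some constants $d_{a,j}$ indexed by integers $j$,*

$$\int_0^\infty|L_a(t)|t^{-1/2}dt<\infty,\qquad L_a(t)\sim\sum_{j>a+1/2}d_{a,j}t^{a-j}\quad\text{as }t\to\infty.\tag{4}$$

(i) *If $\mathcal S=[0,\infty)$, then $m_a(t)=\int u^aK_*(u;t)du$ has an expansion $m_a(t)\sim\sum_{j\ge0}\kappa_{a,j}t^{a-j}$, and $L_a=f_aR_a$, where*

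$$R_a(t)=m_a(t)-\sum_{j<a+1/2}\kappa_{a,j}t^{a-j}.$$

(ii) *If $\mathcal S=[0,1]$, then each $L_a$ vanishes on $[2,\infty)$, and $L_1(t)=(f'(0),-f'(1))\{\rho(t,0)-t-c\}$.*

We define the *boundary order* of $(K,f)$ by

$$q=\min\{a\in\mathcal E:\|L_a\|>0\}\in(0,\infty].$$

**Remark 1** Let $\mathcal S=[0,\infty)$ and assume A1–A4. For an integer $a$, $R_a$ vanishes exactly when $m_a$ is a polynomial (almost everywhere). Hence, if $f\in C^\infty[0,\infty)$,

$$q=\min\{r:f^{(r)}(0)\ne0\text{ and }m_r\text{ is not a polynomial}\}.\tag{5}$$

By A1 and A3, $m_a(t)$ stays away from $0$ and $\infty$ as $t\to0$. This has two consequences.

(a) $R_a\ne0$ for every non-integer $a\in\mathcal E$, since the sum subtracted from $m_a$ tends to $0$ or $\pm\infty$ as $t\to0$.

(b) $R_1(t)=m_1(t)-t-\zeta_{1,1}$ cannot vanish if $\zeta_{1,1}=0$. Thus any kernel designed to remove $f'$ from the leading interior bias has $q=1$ for every smooth $f$ with $f'(0)\ne0$.

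## 3. The oracle MISE

Suppose that $q<\infty$. Write

$$\vartheta=\frac1{4q+3},\qquad\ell=q+\frac34,\qquad b=n^{-2\vartheta},\qquad\delta_n=b^{2q+1}=n^{-1}b^{-1/2}=n^{-(4q+2)/(4q+3)}.$$

Let $\bar q$ be the integer nearest to $q$. The functions $G_1,\dots,G_{\bar q}$ are the usual interior bias coefficients. Put

$$Z=\{j\in\{1,\dots,\bar q\}:G_j\notin\operatorname{span}(G_0,\dots,G_{j-1})\}.$$

Thus $Z=\{1,\dots,\bar q\}$ unless $G_0,\dots,G_{\bar q}$ are linearly dependent. Define

$$V_f=\int_{\mathcal S}\frac{f(x)\,dx}{2\sqrt{\pi\zeta\psi(x)}},\qquad w_0(\tau)=\frac{|\Gamma(1/4+i\tau)|^2}{\sqrt{2\pi^3}},$$

$$W_0(\tau)=V_fw_0(\tau),\qquad W_1(\tau)=\frac{|\widetilde L_q(1/2+i\tau)|^2}{2\pi},$$

$$\omega_0(\tau)=\frac{\sin\pi\vartheta}{2\ell\{\cosh(\pi\tau/\ell)-\cos\pi\vartheta\}},\qquad\omega_1(\tau)=\frac{\sin\pi\vartheta}{2\ell\{\cosh(\pi\tau/\ell)+\cos\pi\vartheta\}}.$$

**Theorem 2** *Suppose that Assumptions A1–A4 hold and $q<\infty$. Then, for every $A>2q+3/2$,*

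$$\lim_{n\to\infty}n^{(4q+2)/(4q+3)}\inf_{\xi\in\Xi_{n,A}}MISE[\widehat f_\xi]=C_f,$$

*where*

$$C_f=\prod_{j\in Z}\frac{\sin^2\{(2j+1)\pi\vartheta\}}{\sin^2(2j\pi\vartheta)}\ \exp\Big\{\sum_{s=0}^1\int_{-\infty}^\infty\omega_s(\tau)\log\frac{W_s(\tau)}{\omega_s(\tau)}d\tau\Big\}\tag{6}$$

*is finite and positive.*

The limit does not depend on $A$. The next result explains how it is approached. Let $\mathcal D$ be the space of finite sums $F(z)=\sum_kc_ka_k^{-z}$ with $c_k\in\mathbb R$ and $a_k>0$. Put

$$\mathcal D_f=\{F\in\mathcal D:F(0)=1,\ F(j)=0\text{ for }j\in Z\},$$

$$J(F)=\int_{-\infty}^\infty\big\{|F(-1/4+i\tau)|^2W_0(\tau)+|F(q+1/2+i\tau)|^2W_1(\tau)\big\}d\tau.$$

**Theorem 3** *Suppose that Assumptions A1–A4 hold and $q<\infty$.*

(i) *Let $F(z)=\sum_kc_ka_k^{-z}$ belong to $\mathcal D_f$. If $F(j)=0$ for $j=1,\dots,\bar q$, then*

$$MISE\Big[\sum_kc_k\widehat f_{b/a_k}\Big]=\{J(F)+o(1)\}\delta_n.$$

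*Otherwise, the same holds after adding the estimators $\widehat f_{b/2^k}$, $k=0,\dots,\bar q$, with suitable weights of order $O(b)$.*

(ii) $\inf_{F\in\mathcal D_f}J(F)=C_f$.

(iii) *If $q\ge1/4$, this infimum is not attained.*

**Remark 2** The Richardson weights with $p>q+1/2$ are covered by (i). They are therefore rate-optimal in $\Xi_{n,A}$, but, if $q\ge1/4$, no fixed $p$ and ratios give the optimal constant. If $q=\infty$, then (3) has no boundary layers, and the Richardson weights give $O(n^{-4p/(4p+1)})$ for every $p$, as in Igarashi and Kakizawa (2019).

## 4. Examples

In Examples 1–3, $\mathcal S=[0,\infty)$ and $\rho=\rho(t)\ge1$ is bounded on $[0,2]$, with $\rho(t)=t+c$ for $t\ge2$. Unless otherwise stated, $\rho=t+1$, and $f\in C^\infty[0,\infty)$ satisfies A4.

These kernels can be checked together. A variable $U$ with density $K_*(\cdot;t)$ has the form $\theta e^Y$, where $Y$ has density proportional to $\exp\{\nu y-\lambda h(y)\}$. The function $h$ is smooth and convex, with $h(0)=h'(0)=0$ and $h''(0)=1$. The ratios $\theta/t$ and $\zeta\lambda/t$ have expansions in powers of $1/t$ with leading term $1$.

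Laplace's method now applies. Since $h(y)\ge C^{-1}\min(y^2,|y|)$, the region $|U-t|>t^{1/2}\log t$ contributes $O(t^{-N})$, for every $N$, to the supremum, the $L^2$ norm and each moment of the density. On the remaining region, Taylor's formula expands the density of $t^{-1/2}(U-t)$ at $y$ in powers of $t^{-1/2}$, with remainder $O(t^{-N/2}e^{-y^2/C})$. This gives A2, the bound $\mu_r(t)=O(t^{r/2})$, and A1 for large $t$. Also, $m_r(t)/t^r=(\theta/t)^rE[e^{rY}]$ has an expansion in integer powers of $1/t$, which gives the expansion in A3. For bounded $t$, the densities and their moments are bounded, because $\rho$ stays in a compact subset of $[1,\infty)$.

**Example 1 (Gamma kernels)** Let $K_*(u;t)=u^{\rho-1}e^{-u}/\Gamma(\rho)$. Here $h(y)=e^y-1-y$, $\nu=0$ and $\theta=\lambda=\rho$. For $\rho=t+1$, all integer moments are polynomials, so $q=\infty$.

Chen's (2000) modified kernel has $\rho=t$ for $t\ge2$ and $\rho=1+t^2/4$ for $t<2$. Then $R_1(t)=(1-t/2)^2\chi_{\{t<2\}}$. If $f'(0)\ne0$, the oracle MISE is asymptotic to $C_fn^{-6/7}$, with

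$$W_1(\tau)=\frac{4f'(0)^2}{\pi(\tau^2+1/4)(\tau^2+9/4)(\tau^2+25/4)}.$$

The unmodified kernel also meets a barrier when $f$ is not smooth at $0$. If $f$ is a gamma density with shape $1+a$, where $a>0$ and $2a\notin\mathbb Z$, Remark 1(a) gives $q=a$.

**Example 2 (Amoroso kernels, $\gamma>0$)** Let $K_*(u;t)\propto u^{\rho-1}e^{-(u/\sigma)^\gamma}$, with $\sigma$ chosen so that $m_1=\rho$ (Igarashi and Kakizawa (2018)). Here $h(y)=(e^{\gamma y}-1-\gamma y)/\gamma^2$, $\nu=0$, $\lambda=\gamma\rho$, $\theta=\sigma(\rho/\gamma)^{1/\gamma}$ and $\zeta=1/\gamma$. We have

$$m_2=\rho^2\,\frac{\Gamma(\rho/\gamma)\Gamma((\rho+2)/\gamma)}{\Gamma^2((\rho+1)/\gamma)}=\rho^2+\frac\rho\gamma+O(1).$$

As a meromorphic function of $\rho$, this vanishes at $0$ and $-1$. If it is a polynomial, it equals $\rho(\rho+1)$, which forces $\gamma=1$. So, for $\gamma\ne1$ and $f''(0)\ne0$, the oracle rate is exactly $n^{-10/11}$.

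**Example 3 (Log-normal and modified Bessel kernels)** We use the parameterizations in Igarashi and Kakizawa (2019, Section 4).

The modified Bessel kernel has $h(y)=\cosh y-1$ and $\theta=\lambda=\rho$. Its mean is $\rho+\nu+1/2+(4\nu^2-1)/(8\rho)+O(\rho^{-2})$. The oracle rate is thus $n^{-6/7}$ if $\nu\ne\pm1/2$ and $f'(0)\ne0$.

The weighted log-normal kernel has $h(y)=y^2/2$, $\theta=\rho$ and $\lambda=1/\log(1+1/\rho)$. Its moments are $m_r=\rho^r(1+1/\rho)^{r(\nu+r/2)}$, and (5) gives the following.

| Parameter | Condition | $q$ | Oracle rate |
|---|---|---|---|
| $\nu\ne\pm1/2$ | $f'(0)\ne0$ | 1 | $n^{-6/7}$ |
| $\nu=1/2$ | $f''(0)\ne0$ | 2 | $n^{-10/11}$ |
| $\nu=-1/2$ | $f^{(4)}(0)\ne0$ | 4 | $n^{-18/19}$ |

For $\nu=1/2$, we have $R_2(t)=1/(1+t)$ and $W_1(\tau)=\pi f_2^2/(2\cosh^2\pi\tau)$, where $f_2=f''(0)/2$. Suppose that $Z=\{1,2\}$, as for the exponential density. Numerical quadrature of (6) gives $C_f\approx1.9\,V_f^{10/11}|f_2|^{2/11}$. For the three-term Richardson estimator with optimal $\beta$, the corresponding factor tends to about $2.4$ as the three ratios coalesce.

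**Example 4 (Beta kernels)** Every kernel in A3(ii) is log-concave, with variance of exact order $\beta\{\beta+\psi(x)\}$. A log-concave density is bounded by a constant divided by its standard deviation, so A1 holds. For fixed interior $x$ and small $\beta$, the kernel is proportional to

$$\{s(1-s)\}^{c-1}\exp[\beta^{-1}\{x\log s+(1-x)\log(1-s)\}],$$

and Laplace's method gives A2 with $\zeta=1$.

Chen's (1999) modified kernel has $c=0$ and

$$\rho(t,\beta)=2\beta^2+5/2-\{(2\beta^2+3/2)^2-\beta^2t^2-t\}^{1/2},\quad t<2.$$

Its oracle MISE is asymptotic to $C_fn^{-6/7}$ for every density $f\in C^\infty[0,1]$ with $(f'(0),f'(1))\ne(0,0)$.

## 5. Concluding remarks

The modified gamma and beta kernels were introduced to improve the estimator with one smoothing parameter. Theorem 2 shows the price of the modification: unless the boundary slope vanishes, no combination in $\Xi_{n,A}$ converges faster than $n^{-6/7}$, even if it is chosen with knowledge of $f$.

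By conditioning, the lower bound also holds for a combination in $\Xi_{n,A}$ selected from an independent sample. We make no claim about weights computed from the same sample, weights depending on $x$ (Rice (1984), Jones (1993)), or nonlinear corrections (Terrell and Scott (1980)). Amoroso kernels with $\gamma<0$ lack the moments required by A3. We do not know how far the polynomial bounds defining $\Xi_{n,A}$ can be relaxed.

## Appendix A.1. Proof of Theorem 1

*The case $\mathcal S=[0,\infty)$.* Put

$$\gamma_jh(x)=\sum_{r=0}^{2j}\zeta_{r,j}x^{r-j}h^{(r)}(x)/r!.$$

Say that $h$ has type $a\ge0$ if $|h^{(r)}(x)|\le C_rx^{a-r}$ on $(0,\infty)$ for all $r\ge0$. We claim that, for such $h$ and any integer $N\ge\max(a,1)$,

$$\Big|T_\beta h(x)-\sum_{j<N}\beta^j\gamma_jh(x)\Big|\le C\beta^Nx^{a-N},\quad x,\beta>0.\tag{A.1}$$

For $x<\beta$, we have $|T_\beta h(x)|\le C\beta^a$ and $|\beta^j\gamma_jh(x)|\le C\beta^jx^{a-j}$, which suffices. For $x\ge\beta$, we use

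$$\Big|h(s)-\sum_{r<2N}h^{(r)}(x)\frac{(s-x)^r}{r!}\Big|\le Cx^{a-2N}(s-x)^{2N},\quad s>0.$$

This follows from Taylor's theorem if $|s-x|\le x/2$, and by bounding each term separately otherwise. Integrate it against the kernel. By A3, uniformly in $x\ge\beta$,

$$\beta^r\mu_r(x/\beta)=\sum_{\lceil r/2\rceil\le j<N}\zeta_{r,j}\beta^jx^{r-j}+O(\beta^Nx^{r-N}),\quad r\le2N.$$

This proves (A.1).

Taking $h(x)=x^a$ gives the expansion of $m_a$, with $\gamma_jx^a=\kappa_{a,j}x^{a-j}$. By scaling,

$$T_\beta x^a=\sum_{j<a+1/2}\beta^j\gamma_jx^a+\beta^aR_a(x/\beta).\tag{A.2}$$

Since $a\notin1/2+\mathbb Z$, we have $|R_a(t)|\le C\min(t^{-1/2+\eta},t^{-1/2-\eta})$ for some $\eta>0$. Hence $L_a\in L^2$ and (4) holds.

Let $h_N=f-\sum_{a<N-1/2}f_ax^a$. By A4, for $N\ge1$, this function has both types $N-1/2\pm\eta$ for some $\eta\in(0,1/2)$. Therefore $G_N=\gamma_Nh_N$ belongs to $L^2$, and the left side of (A.1) for $h_N$ has $L^2$ norm $O(\beta^N)$. Add (A.2), multiplied by $f_a$, for each $a<N-1/2$. The coefficient of $\beta^j$ becomes

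$$\gamma_j\Big(h_N+\sum_{j-1/2<a<N-1/2}f_ax^a\Big)=\gamma_jh_j=G_j,$$

and (3) follows.

*The case $\mathcal S=[0,1]$.* For $2\beta\le x\le1-2\beta$, the $r$th raw moment of the kernel is $\prod_{k=0}^{r-1}\{x+(c+k)\beta\}/\{1+(2c+k)\beta\}$. Its $2N$th moment about $x$ is uniformly $O(\beta^N)$, by log-concavity. Taylor's theorem at $x$ therefore gives

$$T_\beta f(x)=\sum_{j<N}\beta^jG_j(x)+O(\beta^N)$$

uniformly on this interval. Here $G_j\in C^\infty[0,1]$, $G_0=f$, and $G_1=c(1-2x)f'+\psi f''/2$.

For $x=\beta t$ with $t<2$, the $r$th raw moment is

$$\prod_{k=0}^{r-1}\frac{\beta\{\rho(t,\beta)+k\}}{1+\beta\{\rho(t,\beta)-t+c+k\}}.$$

Expand $f$ and the $G_j$ at $0$, and $\rho$ in $\beta$. This expresses $T_\beta f(\beta t)-\sum_{j<N}\beta^jG_j(\beta t)$ as a polynomial of degree less than $N$ in $\beta$, with bounded coefficients depending on $t$, plus a uniform $O(\beta^N)$. The constant term is zero, and the linear coefficient is $f'(0)\{\rho(t,0)-t-c\}$. These coefficients are the first components of the $L_a$. The endpoint $1$ gives the second components. □

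## Appendix A.2. Auxiliary lemmas

We use two classical facts; see Garnett (1981, Chapters II and IV).

**(F1)** Let $H\not\equiv0$ be bounded and analytic on a strip or half-plane, and continuous on its closure. Then $\log|H|$ is integrable for the harmonic measure $\omega^z$ at any interior point $z$, and $\log|H(z)|\le\int\log|H|\,d\omega^z$.

**(F2)** (Szegő's theorem.) Let $w\ge0$ be integrable for the normalized arc length $dm$ on the unit circle. The infimum of $\int|P|^2w\,dm$ over polynomials with $P(0)=1$ is $\exp\int\log w\,dm$.

**Lemma A.1** *Each $W\in\{w_0,W_0,W_1\}$ is integrable and satisfies*

$$\int|\log W(\tau)|e^{-\epsilon|\tau|}d\tau<\infty\quad\text{for every }\epsilon>0.\tag{A.3}$$

*Consequently, $0<C_f<\infty$.*

**Proof** By Stirling's formula, $w_0(\tau)\asymp(1+|\tau|)^{-1/2}e^{-\pi|\tau|}$. By (2) and (4), $W_1$ is integrable and bounded. It remains to prove (A.3) for $|\widetilde L(1/2+i\tau)|$, where $L$ is a nonzero component of $L_q$. Denote its coefficients in (4) by $d_j$. For large $N$, with sums over $\bar q<j<N$,

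$$\widetilde L(w)=\int_0^1L(t)t^{w-1}dt+\int_1^\infty\Big\{L(t)-\sum_jd_jt^{q-j}\Big\}t^{w-1}dt+\sum_j\frac{d_j}{j-q-w}.$$

This continues $\widetilde L$ meromorphically to $1/2\le\operatorname{Re}w\le1/2+h$, where $h=N-q-1$. Multiply it by $\prod_j(w-j+q)/(w+j-q-1)$, which has modulus one on $\operatorname{Re}w=1/2$. The product satisfies the conditions of (F1) on this strip. The harmonic measure of the strip has density of exact order $e^{-\pi|\tau|/h}$, and $h$ is arbitrarily large. □

The next lemma controls the higher-order terms. Put $t_n=\log\log n$. This lemma and the following one hold equally along subsequences.

**Lemma A.2** *Let $\xi_n\in\Xi_{n,A}$ and $M_n=M_{\xi_n}$. Let $\sigma,\alpha_0\in\mathbb R$, let $D\subset(0,\infty)$ be finite and nonempty, and let $W\ge0$ be integrable and satisfy (A.3). Define*

$$U_n(T)=\Big\{\int_{|\tau|\le Tt_n}|M_n(\sigma+i\tau)|^2W(\tau)d\tau\Big\}^{1/2},\qquad S_n(T)=\max_{d\in D}\sup_{|\tau|\le Tt_n}|M_n(\sigma+d+i\tau)|.$$

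*If $U_n(T)=O(n^{\alpha_0}+S_n(T))$ for every $T>0$, then $U_n(T)=O(n^{\alpha_0})$ and $S_n(T)=o(n^{\alpha_0})$ for every $T>0$.*

**Proof** Suppose that, for some $\alpha$, $U_n(T)=O(n^\alpha)$ for all $T$. The function

$$H(z)=n^{-\alpha}n^{(z-\sigma)/A}M_n(z)=n^{-\alpha}\sum_kc_k\beta_k^\sigma(n^{1/A}\beta_k)^{z-\sigma}$$

is bounded by $n^C$ on $\operatorname{Re}z\ge\sigma$. Apply (F1) at $z_0=\sigma+d+i\tau_0$, where $d\in D$ and $|\tau_0|\le Tt_n$. The Poisson kernel is at most $1/(\pi d)$, and its mass on $|\tau|>(T+1)t_n$ is $O(1/t_n)$. Since $\log|H|^2\le|H|^2W+|\log W|$,

$$\log|H(z_0)|^2\le\frac1{\pi d}\Big\{n^{-2\alpha}U_n^2(T+1)+\int_{|\tau|\le(T+1)t_n}|\log W|\,d\tau\Big\}+O\Big(\frac{\log n}{t_n}\Big).$$

By (A.3) with $\epsilon=1/(2T+2)$, the integral is $O(\sqrt{\log n})$. The right side is thus $o(\log n)$, uniformly in $\tau_0$. It follows that $S_n(T)=O(n^{\alpha-\eta})$ for all $T$, where $\eta=\min D/(2A)$.

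The hypothesis now allows us to replace $\alpha$ by $\max(\alpha_0,\alpha-\eta)$. We may start from any $\alpha\ge\max\{\alpha_0,A(1+|\sigma|)\}$, so finitely many steps lead to $\alpha=\alpha_0$. One more application gives $S_n(T)=O(n^{\alpha_0-\eta})$. □

Let $\Omega=\{-1/4<\operatorname{Re}z<q+1/2\}$, a strip of width $\ell$. From now on, $W$ and $\omega$ denote the functions on $\partial\Omega$ equal to $W_0,\omega_0$ on the left line and $W_1,\omega_1$ on the right line. Then $d\omega=\omega\,|dz|$ is the harmonic measure at $0$. For $j=0,\dots,\bar q$, the function

$$B_j(z)=\frac{\sin\{2\pi\vartheta(j-z)\}}{\sin\{2\pi\vartheta(j+z+1/2)\}}$$

maps $\Omega$ conformally onto the unit disc and vanishes at $j$. It is bounded and analytic on a slightly wider strip. With $B=\prod_{j\in Z}B_j$, formula (6) reads

$$C_f=B(0)^{-2}\exp\int\log(W/\omega)\,d\omega.\tag{A.4}$$

Put $Z_0=Z\cup\{0\}$. Let $D_j\in\mathcal D$ be the polynomial of degree $\bar q$ in $2^{-z}$ with $D_j(k)=\chi_{\{j=k\}}$ for $0\le j,k\le\bar q$. Finally, put

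$$E_n=\{z\in\partial\Omega:|\operatorname{Im}z|\le\ell t_n\},\qquad J_n(F)=\int_{E_n}|F|^2W\,|dz|.$$

**Lemma A.3** *Let $F_n\in\mathcal D$ satisfy $\sup_\Omega|F_n|=O(n^C)$ and $J_n(F_n)=O(1)$.*

(i) *$F_n(j)=O(1)$ for $j=0,\dots,\bar q$.*

(ii) *If $F_n(j)\to\chi_{\{j=0\}}$ for $j\in Z_0$, then $\liminf J_n(F_n)\ge C_f$.*

**Proof** (i) Since $\omega(E_n^c)=O((\log n)^{-\pi})$, we have $\int_{E_n^c}\log^+|F_n|\,d\omega\to0$. Hence

$$\int\log^+|F_n|^2d\omega\le J_n(F_n)+\int|\log(W/\omega)|\,d\omega+o(1)=O(1).$$

By Harnack's inequality, the harmonic measure at $j$ is at most a constant times $\omega$. Now use (F1).

(ii) Subtracting $\sum_{j\in Z_0}\{F_n(j)-\chi_{\{j=0\}}\}D_j$ changes $J_n(F_n)^{1/2}$ by $o(1)$. So we may assume that $F_n\in\mathcal D_f$. Apply (F1) to $F_n/B$, and then Jensen's inequality:

$$\begin{aligned}-\log B(0)^2&\le\int_{E_n}\log\frac{|F_n|^2W}\omega\,d\omega-\int_{E_n}\log\frac W\omega\,d\omega+o(1)\\&\le\omega(E_n)\log\frac{J_n(F_n)}{\omega(E_n)}-\int\log\frac W\omega\,d\omega+o(1).\end{aligned}$$

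Since $\omega(E_n)\to1$, the result follows from (A.4). □

## Appendix A.3. Proof of Theorem 3

We first record two identities. For a combination $\xi$, put $F(z)=b^{-z}M_\xi(z)$ and

$$g=\sum_{j=0}^{\bar q}\{M_\xi(j)-\chi_{\{j=0\}}\}G_j,\qquad\Lambda_a(x)=\sum_kc_k\beta_k^aL_a(x/\beta_k).$$

Then

$$\widetilde\Lambda_a(w)=M_\xi(a+w)\widetilde L_a(w),\quad\operatorname{Re}w=1/2.\tag{A.5}$$

Let $Z'=\{1,\dots,\bar q\}\setminus Z$. The $G_j$, $j\in Z_0$, are linearly independent, and for $k\in Z'$ we can write $G_k=\sum_{j\in Z_0,\,j<k}\alpha_{jk}G_j$. Thus

$$g=\sum_{j\in Z_0}b^j\Big\{F(j)-\chi_{\{j=0\}}+\sum_{k\in Z',\,k>j}\alpha_{jk}b^{k-j}F(k)\Big\}G_j.\tag{A.6}$$

(i) Given $F\in\mathcal D_f$, take the combination $\xi$ with

$$b^{-z}M_\xi(z)=F(z)-\sum_{j\in Z_0}\ \sum_{k\in Z',\,k>j}\alpha_{jk}b^{k-j}F(k)D_j(z).$$

It has the form described in the theorem, and $g=0$ by (A.6). By (3), its bias equals $\Lambda_q$ up to an error of norm $o(b^{q+1/2})$. By (2) and (A.5), the integrated squared bias divided by $\delta_n$ tends to the second term of $J(F)$.

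For the variance, put $K_\xi(s;x)=\sum_kc_kK(s;x,\beta_k)$. Then

$$n\int V[\widehat f_\xi(x)]dx=\iint K_\xi^2(s;x)f(s)\,ds\,dx-\|E\widehat f_\xi\|^2.\tag{A.7}$$

On each half-line, $\widetilde\phi_v(w)=(2v)^{w/2}\Gamma(w/2)/(2\sqrt{2\pi v})$. Applying (2) with $w=1/2+2i\tau$ gives, for the coefficients of $F$,

$$\Big\|\sum_kc_k\phi_{v/a_k}\Big\|^2=\frac1{2\sqrt{\pi v}}\int|F(-1/4+i\tau)|^2w_0(\tau)d\tau.\tag{A.8}$$

By A2, for each interior $x$, the quantity $b^{1/2}\int K_\xi^2(s;x)f(s)ds$ tends to $f(x)$ times (A.8) with $v=\zeta\psi(x)$. By A1, it is at most $C\psi(x)^{-1/2}\sum_kT_{\beta_k}f(x)$. Chebyshev's inequality and A4 give $T_\beta f(x)\le C/(1+x)$. Dominated convergence in (A.7) now yields the first term of $J(F)$.

(ii) Lemma A.3(ii), applied to a constant sequence, gives $J(F)\ge C_f$ on $\mathcal D_f$.

Conversely, for a polynomial $P$ with $P(0)=1$, let $H=B\cdot P(B_0)/B(0)$. Then $H(j)=\chi_{\{j=0\}}$ on $Z_0$, and

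$$J(H)=B(0)^{-2}\int|P(B_0)|^2\frac W\omega\,d\omega.$$

The map $B_0$ carries $\omega$ to normalized arc length. By (F2) and (A.4), $J(H)$ can be made arbitrarily close to $C_f$. It remains to approximate $H$ by elements of $\mathcal D_f$.

Put $H_\epsilon(z)=H(z)e^{\epsilon z^2}$. This satisfies the same interpolation conditions, and $J(H_\epsilon)\to J(H)$ as $\epsilon\downarrow0$. Fourier inversion gives $H_\epsilon(z)=\int e^{zy}u(y)dy$ on $\overline\Omega$, with $u$ continuous. Shifting the contour shows that $|u(y)|\le C_\sigma e^{-\sigma y}$ for all $\sigma$ in a neighborhood of $[-1/4,q+1/2]$. Hence the Riemann sums

$$h\sum_{|k|\le h^{-2}}u(kh)e^{zkh}$$

converge to $H_\epsilon$ pointwise and boundedly on $\overline\Omega$ as $h\to0$. Their values of $J$ therefore converge to $J(H_\epsilon)$. Replacing the coefficients by their real parts does not increase $J$, since $W_0$ and $W_1$ are even. Adding $o(1)$ multiples of the $D_j$ then restores the interpolation conditions.

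(iii) For $F\in\mathcal D_f$, (F1) and Jensen's inequality give

$$\log C_f\le\int\log(|F|^2W/\omega)\,d\omega\le\log J(F).$$

If $J(F)=C_f$, then $|F|^2W/\omega=C_f$ almost everywhere. On the left line this means that $|F|^2\asymp(1+|\tau|)^{1/2}e^{\pi(1-1/\ell)|\tau|}$. Since $F$ is bounded there, this is impossible when $\ell\ge1$. □

## Appendix A.4. Proof of Theorem 2

If $A>2q+3/2$, each combination in Theorem 3(i) belongs to $\Xi_{n,A}$ for large $n$. The upper bound follows from Theorem 3(ii).

For the lower bound, take $\xi_n\in\Xi_{n,A}$ and a subsequence along which $MISE[\widehat f_{\xi_n}]/\delta_n$ tends to a finite limit. We must show that this limit is at least $C_f$. Write $M_n=M_{\xi_n}$ and $F_n(z)=b^{-z}M_n(z)$. Note that $\sup_\Omega|F_n|=O(n^C)$.

*Step 1: the bias.* Let $\Delta_n=E\widehat f_{\xi_n}-f$, so that $\|\Delta_n\|=O(\delta_n^{1/2})$. Fix an integer $N>\max\{A(A+1),\bar q+1\}$. Then $\sum_k|c_k|\beta_k^N\le n^{-1}$. Define $g$ and $\Lambda_a$ for $\xi_n$ as in Appendix A.3, and put $\Lambda=\sum_{q\le a<N-1/2}\Lambda_a$.

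Use the notation of Lemma A.2 with $\sigma=q+1/2$, the weight $W_1$, and

$$D=\{j-q-1/2:\bar q<j<N\}\cup\{a-q:a\in\mathcal E,\ q<a<N-1/2\}.$$

Fix $T>0$. Since $|M_n(j)|\le S_n(T)$ for $\bar q<j<N$, (3) gives

$$\|\Delta_n-g-\Lambda\|=O(S_n(T)+n^{-1}).\tag{A.9}$$

On any compact interval $I\subset(0,\infty)$, (4) gives uniformly

$$\Lambda_a(x)=\sum_{a+1/2<j<N}d_{a,j}x^{a-j}M_n(j)+O(n^{-1}).$$

Therefore

$$\|\Lambda\chi_I\|=O(S_n(T)+n^{-1}).\tag{A.10}$$

The function $g$ lies in a fixed finite-dimensional space. We can thus fix $I$ so that $\|g\|\le2\|g\chi_I\|$ throughout that space. By (A.9) and (A.10),

$$\|g\|+\|\Lambda\|=O(\delta_n^{1/2}+S_n(T)).\tag{A.11}$$

Restricting (2) to $|\tau|\le Tt_n$ and using (A.5), we also have

$$U_n(T)\le\|\Lambda\|+S_n(T)\sum_{q<a<N-1/2}\|L_a\|.\tag{A.12}$$

Lemma A.2 now applies with $n^{\alpha_0}=\delta_n^{1/2}$, and gives $S_n(T)=o(\delta_n^{1/2})$.

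By (A.10) and (A.11), $\delta_n^{-1/2}\Lambda$ tends weakly to zero, while $\delta_n^{-1/2}g$ is bounded in a finite-dimensional space. Hence $\langle g,\Lambda\rangle=o(\delta_n)$, and (A.9) gives $\|\Delta_n\|^2\ge\|\Lambda\|^2+o(\delta_n)$. Taking $T=\ell$ in (A.12), we obtain

$$\delta_n^{-1}\|\Delta_n\|^2\ge\int_{|\tau|\le\ell t_n}|F_n(q+1/2+i\tau)|^2W_1(\tau)d\tau+o(1).\tag{A.13}$$

*Step 2: the variance.* Fix an interior point $x$ and $\eta>0$. By A2, the $L^2$ norm of $K(\cdot;x,\beta)$ outside $(x-\eta,x+\eta)$ is $O(\beta^N)$ for every $N$. The corresponding norm of $K_{\xi_n}(\cdot;x)$ therefore tends to zero. Continuity of $f$, Fatou's lemma and (A.7) give, along any subsequence,

$$\int_{\{f>0\}}f(x)\liminf b^{1/2}\|K_{\xi_n}(\cdot;x)\|^2dx\le\liminf\delta_n^{-1}\int V[\widehat f_{\xi_n}(x)]dx<\infty.\tag{A.14}$$

In particular, after passing to a further subsequence, $\|K_{\xi_n}(\cdot;x_0)\|=O(b^{-1/4})$ at some interior point $x_0$.

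Now fix an integer $N>2A^2+1$. For each interior $x$, with $v=\zeta\psi(x)$, A2 gives

$$K_{\xi_n}(x+y;x)=\sum_{r<N}\sum_kc_k\beta_k^{(r-1)/2}(P_r\phi_v)(y/\beta_k^{1/2})+o(1)\quad\text{in }L^2(dy).$$

Take Mellin transforms at $1/2+2i\tau$ on each of the half-lines $y>0$ and $y<0$. The $r$th term becomes $M_n(-1/4+r/2+i\tau)$ times a fixed square integrable function of $\tau$.

Use the notation of Lemma A.2 with $\sigma=-1/4$, the weight $w_0$, and $D=\{r/2:1\le r<N\}$. The computation of (A.8), restricted to $|\tau|\le Tt_n$, yields

$$(2\sqrt{\pi v})^{-1/2}U_n(T)\le\|K_{\xi_n}(\cdot;x)\|+C_xS_n(T)+o(1).\tag{A.15}$$

At $x=x_0$, this is the hypothesis of Lemma A.2 with $n^{\alpha_0}=b^{-1/4}$. Hence $U_n(T)=O(b^{-1/4})$ and $S_n(T)=o(b^{-1/4})$.

Pass to a subsequence along which $b^{1/2}U_n^2(\ell)$ converges. Since $U_n$ and $S_n$ do not depend on $x$, we may insert (A.15), for every $x$, into (A.14). This gives

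$$\liminf\delta_n^{-1}\int V[\widehat f_{\xi_n}(x)]dx\ge\lim\int_{|\tau|\le\ell t_n}|F_n(-1/4+i\tau)|^2W_0(\tau)d\tau.\tag{A.16}$$

*Step 3: conclusion.* By (A.13) and (A.16),

$$\lim\delta_n^{-1}MISE[\widehat f_{\xi_n}]\ge\limsup J_n(F_n).$$

Lemma A.3(i) shows that $F_n(k)=O(1)$ for $0\le k\le\bar q$. By Step 1, $\|g\|=O(b^{q+1/2})=o(b^{\bar q})$. Each expression in braces in (A.6) therefore tends to zero, and so $F_n(j)\to\chi_{\{j=0\}}$ for $j\in Z_0$. Lemma A.3(ii) gives $\liminf J_n(F_n)\ge C_f$. □
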